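# Catalyst Acceleration for Linear Models: Beyond the Finite-Sum Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated incremental methods minimize an average of $n$ smooth convex functions with condition number $Q$ in $\tilde O(n+\sqrt{nQ})$ vector operations, and this rate is optimal in the oracle model. We show that it is not optimal for linear models, the main application of these methods. For arbitrary smooth convex losses and any strongly convex regularizer with a simple proximal operator, we give an algorithm whose cost in dimension $p$ is at most $Q^{o(1)}\,\tilde O(n+\sqrt{pQ})$. More precisely, the second term is governed by the nuclear norm of the data matrix, and it falls to $\sqrt Q$ when the covariance spectrum decays quadratically. No lower bound on the curvature of the losses is needed. The algorithm nests Catalyst inside itself and estimates gradients from a small part of the data. The analysis rests on a new property of Catalyst: the Bregman distances travelled in its sub-problems add up to at most a constant times that of the original problem.

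## 1. Introduction

Logistic regression, the Elastic-Net, Huber regression and smoothed support vector machines all take the form

$$\min_{x\in\mathbb R^p}\Big\{f(x)=\frac1n\sum_{i=1}^n\phi_i(a_i^\top x)+\psi(x)\Big\}.\tag{1}$$

Each loss $\phi_i:\mathbb R\to\mathbb R$ is convex and $L_i$-smooth. The regularizer $\psi$ is closed and $\mu$-strongly convex, and may be nonsmooth. We write

$$\Sigma=\frac1n\sum_{i=1}^nL_i\,a_ia_i^\top,\qquad \bar L=\operatorname{tr}\Sigma,\qquad Q=16+\bar L/\mu .$$

We measure running time in *vector operations*. One vector operation consists of $O(p)$ arithmetic operations, one evaluation of some $\phi_i'$, or one evaluation of a proximal operator of $\psi$. Up to a constant, this is the cost of a stochastic gradient step on dense data.

The Catalyst scheme of Lin, Mairal and Harchaoui (2018), applied to SVRG or SAGA, solves (1) in $\tilde O(n+\sqrt{n\bar L/\mu})$ vector operations. Later work has removed logarithmic factors, and the bound is optimal for finite sums given by an oracle (Woodworth and Srebro, 2016). That lower bound leaves the running time of (1) open, because an algorithm can read and combine the vectors $a_i$. For least squares, Agarwal et al. (2020) did replace $\sqrt n$ by $\sqrt p$. Their extension to other losses depends polynomially on $\sup\phi_i''/\inf\phi_i''$, which is infinite for the logistic, Huber and squared hinge losses.

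We prove that no such condition is needed. Up to a factor $Q^{o(1)}$ and logarithms, every problem of the form (1) can be solved in

$$n+\operatorname{tr}\sqrt{\Sigma/\mu}\ \le\ n+\sqrt{\min\{n,p\}\,\bar L/\mu}$$

vector operations (Theorem 7). This count includes all preprocessing, and no fast matrix multiplication is used.

Catalyst runs in nearly linear time when $\bar L/\mu\le n$. The new method runs in almost linear time up to $\bar L/\mu=n^2/p$. If the eigenvalues of $\Sigma$ satisfy $\sigma_k=O(\bar L/k^2)$, it does so up to $\bar L/\mu=n^2$, in any dimension.

Section 2 introduces the smoothed losses and their approximate gradients. Section 3 presents the algorithm, and Section 4 analyzes it. The appendices contain the auxiliary proofs.

### 1.1 Related Work

The rate $n+\sqrt{n\bar L/\mu}$ is also attained by the methods of Frostig et al. (2015) and Allen-Zhu (2017). Carmon et al. (2022) removed the logarithmic overhead of Catalyst by exploiting a Bregman divergence in the decrease of its potential function. We use the same term. What is new is to compare the iterates with a moving point, which bounds the sum of these terms by a Bregman divergence alone. This makes the bound usable recursively.

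For quadratic losses, faster methods come from sampling and preconditioning (Agarwal et al., 2020; Liu et al., 2023; Dereziński and Sidford, 2025). Extensions to other losses assume more structure, such as generalized self-concordance with a bounded solution (Marteau-Ferey et al., 2019), or the growth and symmetry conditions of Jambulapati et al. (2024).

Interior-point methods solve tall linear programs and $\ell_1$ regression in time $\tilde O(np+p^{2.5})$ (van den Brand et al., 2021). They remain preferable for extreme condition numbers. We borrow two ideas from this line of work (van den Brand et al., 2020). Sketches find the rows that have moved, and the other rows are sampled according to their squared displacement plus their leverage score. Carmon et al. (2024) also combined acceleration with sketching, for matrix games.

Our leverage scores are computed with techniques of Spielman and Srivastava (2011), Kapralov et al. (2014) and Spielman and Teng (2014). Our outermost reduction is in the spirit of the iterative refinement of Adil et al. (2019).

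### 1.2 Overview of the Method

Each Catalyst step normally needs a pass over the data. Three ingredients avoid these passes.

**Smoothing with logarithmic tails.** A loss may be flat on one side of a point and steep on the other. Such a term is hard to sample, since it can block a step while contributing no curvature. We replace each loss by a self-concordant one. A Bregman divergence of size $k$ then changes the curvature of only $O(k)$ terms appreciably.

**Approximate gradients.** We treat these $O(k)$ terms exactly and sample the others. The resulting error can have a large Euclidean norm, but it is small in the Bregman geometry.

**Nested extrapolation.** We solve each Catalyst sub-problem by Catalyst, down to sub-problems that need a single proximal step. The total Bregman distance grows by only a constant factor per level. Hence each term is treated exactly only $Q^{o(1)}$ times on average, up to logarithms.

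| Setting | Catalyst with SVRG | This paper |
|---|---|---|
| $\mu>0$ | $n+\sqrt{n\bar L/\mu}$ | $n+\operatorname{tr}\sqrt{\Sigma/\mu}\le n+\sqrt{p\bar L/\mu}$ |
| $\mu>0$, $\sigma_k=O(\bar L/k^2)$ | $n+\sqrt{n\bar L/\mu}$ | $n+\sqrt{\bar L/\mu}$ |
| $\mu=0$ | $n+R\sqrt{n\bar L/\varepsilon}$ | $n+R\operatorname{tr}\sqrt{\Sigma/\varepsilon}$ |
| $1$-Lipschitz losses, unit rows | $n+R\sqrt n/\varepsilon$ | $n+R\sqrt{\min\{n,p\}}/\varepsilon$ |

*Table 1: Vector operations needed for accuracy $\varepsilon$, where $R$ bounds the distance to a solution. Logarithms are omitted, as is a factor $Q^{o(1)}$ in the last column.*

## 2. Regular Losses and their Approximate Gradients

We use exact real arithmetic. Square roots, exponentials, and uniform or Gaussian random numbers have unit cost. The notation $O(\cdot)$ hides absolute constants.

### 2.1 Basic Properties of Regular Losses

**Definition 1 (Regular loss).** A function $\theta\in C^2(\mathbb R)$ is *regular* if $\theta''=\ell^{-2}$ for a $1$-Lipschitz function $\ell:\mathbb R\to[1,\infty)$.

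This is self-concordance (Nesterov and Nemirovskii, 1994) combined with $1$-smoothness. For regular losses $\theta_i$ with functions $\ell_i$, set

$$\Theta(x)=\sum_{i=1}^n\theta_i(a_i^\top x),\qquad D(u,x)=\Theta(u)-\Theta(x)-\langle\nabla\Theta(x),u-x\rangle .$$

**Lemma 2 (Divergence and displacement).** Let $t_i(u,x)=|a_i^\top(u-x)|/\ell_i(a_i^\top x)$. For all $u,x,y$,

$$\sum_i\min\{t_i(u,x),t_i(u,x)^2\}\le 8D(u,x),\tag{2}$$

$$\sum_i\min\{1,t_i(u,x)^2\}\le 64\big(D(u,y)+D(x,y)\big).\tag{3}$$

*Proof.* Write $t=t_i(u,x)$. Since $\ell_i$ is $1$-Lipschitz, the $i$-th term of $D(u,x)$ is at least
$$\int_0^t\frac{t-s}{(1+s)^2}\,ds\ge\frac{\min\{t,t^2\}}8 .$$
This gives (2).

For (3), either $t_i(x,y)>1/2$, or else $\ell_i(a_i^\top x)\ge\ell_i(a_i^\top y)/2$ and so $t_i(u,x)\le2t_i(u,y)+2t_i(x,y)$. In both cases,
$$\min\{1,t_i(u,x)^2\}\le8\min\{1,t_i(u,y)^2\}+8\min\{1,t_i(x,y)^2\}.$$
Sum over $i$ and apply (2). ∎

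Every smooth loss is close to a regular one, up to a dilation of its argument. The next lemma is proved in Appendix B.

**Lemma 3 (Regular approximation).** Let $\phi$ be convex and $1$-smooth, with $\phi(0)=\phi'(0)=0$. Let $M\ge1$ be an integer and $N=2M+2$. From $N$ values of $\phi'$, one can build a convex function $\theta$ with $\theta(0)=0$ and

$$4\phi(s/4)-N^2\le\theta(s)\le\phi(s)+N^2\qquad\text{for }|s|\le2^M .$$

Either $\theta=0$, or $s\mapsto\theta(s/\sqrt N)$ is regular. Evaluating $\theta'$ or $\theta''$ takes $O(N)$ operations.

### 2.2 The Regular Problem

Until Section 4.3, we minimize

$$\tilde f(x)=\Theta(x)+\psi(x)+\frac\mu2\|x\|^2,\tag{4}$$

where the losses are regular and $\psi$ is $\mu$-strongly convex. For this problem we put

$$\Sigma=\sum_ia_ia_i^\top,\quad \bar L=\operatorname{tr}\Sigma,\quad Q=16+\bar L/\mu,\quad \Gamma=4+\operatorname{tr}\sqrt{\Sigma/\mu}\ \ge\sqrt Q .$$

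The function $\Theta$ is $\bar L$-smooth. Fix a sufficiently large absolute constant $q_0$, and set

$$q=\max\big\{q_0,\ e^{\sqrt{\log Q\log\log Q}}\big\},\qquad \alpha=1/q,\qquad \lambda_j=q^{2j}\mu .$$

Let $J$ be the smallest integer with $q^{2J}\ge q^5Q$, and let $K=\lceil2q\log(q^{2J+12})\rceil$. Then $J\le4+\frac12\sqrt{\log Q/\log\log Q}$, and

$$2^J\le q,\qquad J\alpha\le\tfrac12,\qquad q^J\le q^4\sqrt Q,\qquad K=O(q\log Q).\tag{5}$$

Given a failure probability $\delta$, the notation $\hat O(\cdot)$ hides a factor
$$e^{O(\sqrt{\log Q\log\log Q})}\log^{O(1)}(nQ/\delta).$$
In particular, it hides $q^{O(1)}$ and $(O(\log Q))^J$.

### 2.3 Approximate Gradients

The algorithm keeps a *table* of numbers $s_1,\dots,s_n$. Let $B$ be the matrix with rows $b_i=a_i/\ell_i(s_i)$. The table is *$j$-accurate at $x$* if

$$|a_i^\top x-s_i|\le j\alpha\,\ell_i(s_i)\qquad\text{for all }i.$$

For $j\le J$, this implies $\frac12\ell_i(s_i)\le\ell_i(a_i^\top x)\le\frac32\ell_i(s_i)$.

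**Proposition 4 (Gradient differences).** A table that is $0$-accurate at a given point can be built in $\hat O(n)$ vector operations. Suppose that the table is $j$-accurate at $\bar x$, with $j<J$. For $x\in\mathbb R^p$, let

$$k=\sum_i\min\big\{1,(b_i^\top(x-\bar x))^2\big\}+\mu\|x-\bar x\|^2 .$$

There is a procedure $\mathrm{Estimate}_j(\bar x,x)$ that makes the table $(j+1)$-accurate at $x$ and returns a vector $g$. Its error $e=g-\nabla\Theta(x)+\nabla\Theta(\bar x)$ satisfies, for all $u,u'$,

$$2|\langle e,u-u'\rangle|\le\alpha^{14}\big(D(u,x)+D(u',x)+\lambda_{j+1}\|u-u'\|^2+k\big).\tag{6}$$

Running the procedure, and later undoing its changes to the table, takes $\hat O(k+\Gamma\alpha^j)$ vector operations. With probability at least $1-\delta$, these statements hold throughout a sequence of $Q^{O(1)}$ calls, each of which may depend on earlier outputs.

The proof is in Appendix B.

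## 3. Nested Catalyst Acceleration

A *sub-problem of level $j$* consists of an anchor $\bar x\in\operatorname{dom}\psi$, a center $z$, and a weight $\beta\in[1,1+j\alpha^3]$. Its objective is

$$h(x)=\beta D(x,\bar x)+\psi(x)+\frac{\lambda_j}2\|x-z\|^2.\tag{7}$$

Any linear term can be absorbed into $z$.

> **Algorithm 1:** $\mathrm{Solve}_j(\bar x,z,\beta)$, called with a table that is $j$-accurate at $\bar x$.
>
> 1. If $j=J$, return the minimizer of $\psi(x)+\frac{\lambda_J}2\|x-z\|^2$.
> 2. Set $x_0=v_0=\bar x$. For $t=0,\dots,K-1$:
>    - $y_t=(1-\alpha)x_t+\alpha(1-\alpha)v_t+\alpha^2z$;
>    - $g_t=\mathrm{Estimate}_j(\bar x,x_t)$;
>    - $x_{t+1}=\mathrm{Solve}_{j+1}\big(x_t,\ y_t-\beta g_t/\lambda_{j+1},\ \beta+\alpha^3\big)$;
>    - undo the changes that this call to $\mathrm{Estimate}_j$ made to the table;
>    - $v_{t+1}=x_t+(x_{t+1}-x_t)/\alpha$.
> 3. Return $x_K$.

**Relation to Catalyst.** With exact gradients and without the increment $\alpha^3$, the loop is Catalyst applied to $h$, with smoothing parameter $\lambda_{j+1}-\lambda_j$. The increment adds $\alpha^3D(\cdot,x_t)$ to the inner objective. This term absorbs the error (6).

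**Stopping rule.** Every loop has the fixed budget $K$, so no optimality criterion is checked.

**Warm start for the first call.** To solve (4), we follow a regularization path. Set $x^{(J+1)}=0$. For $j=J,\dots,0$, build the table at $x^{(j+1)}$, compute $\nabla\Theta(x^{(j+1)})$ exactly, and set

$$x^{(j)}=\mathrm{Solve}_j\big(x^{(j+1)},\ -\nabla\Theta(x^{(j+1)})/\lambda_j,\ 1\big).\tag{8}$$

Up to a constant, the objective of this call is $\Theta+\psi+\frac{\lambda_j}2\|\cdot\|^2$. For $j=0$, it is $\tilde f$.

## 4. Convergence and Complexity Analysis

We work on the event of Proposition 4. The arguments of Sections 4.1 and 4.2 are then deterministic.

### 4.1 Analysis of the Outer Loop

Let $x^*$ be the minimizer of (7), with value $h^*$, and set

$$G(x)=h(x)-h^*-\frac{\lambda_j}2\|x-x^*\|^2 .$$

The function $G-D(\cdot,x^*)$ is $\mu$-strongly convex. By the optimality condition, it attains its minimum $0$ at $x^*$. Hence

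$$G(x)\ge D(x,x^*)+\frac\mu2\|x-x^*\|^2.\tag{9}$$

Define the *size* of the sub-problem by

$$S=G(\bar x)+\alpha^4D(x^*,\bar x).$$

The size leaves out the term $\frac{\lambda_j}2\|\bar x-x^*\|^2$ of the initial gap. This omission is essential, because the sum of those terms can grow by a factor of order $q$ at each level.

**Theorem 5 (Accuracy and total size).** On a sub-problem of level $j$ and size $S$, Algorithm 1 returns a point $x^+$ such that

$$h(x^+)-h^*\le\alpha^4S,\tag{10}$$

$$D(u,x^+)\le2^{J-j}\big(h(u)-h^*\big)+\alpha^4S\qquad\text{for all }u.\tag{11}$$

If $j<J$, the sizes of its $K$ inner sub-problems sum to at most $50S$, and each of its calls to $\mathrm{Estimate}_j$ has $k=O(S)$.

*Proof.* We use downward induction on $j$. Write $\lambda=\lambda_j$.

**The last level.** Let $j=J$, so that $\bar L/\lambda\le\alpha^5$. Put $g=\nabla\Theta(x^*)-\nabla\Theta(\bar x)$. Smoothness and (9) give $\|g\|^2\le2\bar LS$.

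The point $x^+$ minimizes $r=\psi+\frac\lambda2\|\cdot-z\|^2$, while $x^*$ minimizes $r+\beta\langle g,\cdot\rangle$. Thus $\|x^+-x^*\|\le2\|g\|/\lambda$, and
$$h(x^+)-h^*\le\beta\big(\langle g,x^+-x^*\rangle+D(x^+,x^*)\big)=O(\alpha^5S).$$
Moreover,
$$D(u,x^+)\le\bar L\|u-x^*\|^2+\bar L\|x^+-x^*\|^2\le h(u)-h^*+O(\alpha^5S).$$
This proves (10) and (11).

**The Lyapunov function.** Now let $j<J$. Put $\kappa=\lambda/\alpha^2$ and $C=2^{J-j-1}\le q$. We compare the iterates with a point that moves from $\bar x$ to $x^*$. Define

$$u_t=x^*+(1-\alpha)^t(\bar x-x^*),\qquad V_t=G(x_t)+\frac\lambda2\|v_t-u_t\|^2,$$

$$Z_t=8S\big((1-\alpha/2)^t+\alpha^{12}\big).$$

By convexity, $G(u_t)\le(1-\alpha)^tS\le Z_t/8$. We prove by induction on $t$ that

$$V_t\le Z_t\qquad\text{and}\qquad\alpha^3D(u_{t+1},x_t)\le Z_t/8.\tag{12}$$

Both hold for $t=0$, since $D(u_1,\bar x)\le\alpha D(x^*,\bar x)$.

Assume (12) at step $t$, and define

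$$m_t=(1-\alpha)x_t+\alpha u_{t+1},\qquad \tilde y_t=y_t+\alpha^2(x^*-z),\qquad W_t(x)=G(x)+\frac\kappa2\|x-m_t\|^2 .$$

Direct substitution gives

$$\tilde y_t-m_t=\alpha(1-\alpha)(v_t-u_t),\qquad V_{t+1}=W_t(x_{t+1}).\tag{13}$$

Up to a constant, the objective of the inner call is

$$h_t(x)=G(x)+\frac\kappa2\|x-\tilde y_t\|^2+\alpha^3D(x,x_t)+\langle\xi_t,x\rangle,$$

where $\xi_t$ is $\beta$ times the error of $g_t$.

By (3), (9) and the accuracy of the table, the call to $\mathrm{Estimate}_j$ has
$$k\le144\big(G(\bar x)+G(x_t)\big)=O(S).$$
Since $\alpha^{12}S\le Z_t$ and $\beta\le2$, inequality (6) yields

$$|\langle\xi_t,u-u'\rangle|\le\alpha^{14}\big(D(u,x_t)+D(u',x_t)+\kappa\|u-u'\|^2\big)+O(\alpha^2Z_t).\tag{14}$$

**Descent for the exact inner solution.** Let $x_t^*$ minimize $h_t$, and put

$$G_t(x)=h_t(x)-h_t(x_t^*)-\frac\kappa2\|x-x_t^*\|^2\ge0,\qquad A_t=(1-\alpha)G_t(x_t)+\alpha G_t(u_{t+1}).$$

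The function $G_t-G-\alpha^3D(\cdot,x_t)$ is affine. Evaluating it at $m_t$ gives the identity

$$\begin{aligned}
&A_t+W_t(x_t^*)+\alpha^3D(x_t^*,x_t)+\frac\kappa2\|x_t^*-\tilde y_t\|^2\\
&\quad=(1-\alpha)G(x_t)+\alpha G(u_{t+1})+\alpha^4D(u_{t+1},x_t)+\frac\kappa2\|m_t-\tilde y_t\|^2+\langle\xi_t,m_t-x_t^*\rangle .
\end{aligned}$$

By (12) and (13), the first four terms on the right sum to at most $(1-\alpha)V_t+\alpha Z_t/4$. For the last term, use (14) and $D(m_t,x_t)\le\alpha D(u_{t+1},x_t)$ to get
$$\langle\xi_t,m_t-x_t^*\rangle\le\alpha^2\big(W_t(x_t^*)+\alpha^3D(x_t^*,x_t)\big)+O(\alpha^2Z_t).$$
After rearranging, we obtain

$$A_t+W_t(x_t^*)+\alpha^3D(x_t^*,x_t)\le(1-\alpha)V_t+\frac\alpha4Z_t+O(\alpha^2Z_t)\le Z_t.\tag{15}$$

In particular, the size of the inner sub-problem satisfies

$$S_t=G_t(x_t)+\alpha^4D(x_t^*,x_t)\le2A_t+\alpha Z_t\le3Z_t.\tag{16}$$

**Control of the inner error.** By (10) at level $j+1$,
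$$\frac\kappa2\|x_{t+1}-x_t^*\|^2\le h_t(x_{t+1})-h_t(x_t^*)\le3\alpha^4Z_t .$$
Up to a constant, $h_t=W_t+\alpha^3D(\cdot,x_t)+\langle\xi_t+\kappa(m_t-\tilde y_t),\cdot\rangle$. Therefore

$$\begin{aligned}V_{t+1}+\alpha^3D(x_{t+1},x_t)\le{}& W_t(x_t^*)+\alpha^3D(x_t^*,x_t)+3\alpha^4Z_t\\&+\langle\xi_t+\kappa(m_t-\tilde y_t),\,x_t^*-x_{t+1}\rangle .\end{aligned}$$

We have $\frac\kappa2\|m_t-\tilde y_t\|^2\le Z_t$. By the Cauchy–Schwarz inequality, (14) and (15), the inner product is at most $\alpha^{14}D(x_{t+1},x_t)+O(\alpha^2Z_t)$. The left side absorbs the divergence. Combining with (15), and taking $q_0$ large, we get

$$V_{t+1}+A_t\le(1-\alpha)V_t+\frac\alpha2Z_t.\tag{17}$$

Hence $V_{t+1}\le(1-\alpha/2)Z_t\le Z_{t+1}$.

**Control of the divergence at the new iterate.** For every $x$, the function $G-D(\cdot,x)$ is convex. Since $G$ and $D$ are nonnegative, it follows that for $\tau\in[0,1]$,

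$$\tau D(b,x)\le D\big((1-\tau)a+\tau b,\,x\big)+(1-\tau)G(a)+\tau G(b).\tag{18}$$

By convexity of $G_t$ and (15), $h_t(m_t)-h_t(x_t^*)\le A_t+W_t(x_t^*)\le Z_t$. So (11) at level $j+1$ gives $D(m_t,x_{t+1})\le(C+1)Z_t$.

Apply (18) first to $m_t\in[x_t,u_{t+1}]$. Then apply it to $u_{t+1}\in[\bar x,x^*]$, where the weight of $x^*$ is at least $\alpha$. This gives

$$\alpha D(u_{t+1},x_{t+1})\le(C+2)Z_t,\qquad\alpha D(x^*,x_{t+1})\le D(u_{t+1},x_{t+1})+Z_t .$$

Since $u_{t+2}=(1-\alpha)u_{t+1}+\alpha x^*$, convexity yields $D(u_{t+2},x_{t+1})=O(q^2Z_t)$. This proves (12) at step $t+1$.

**Total size.** We have $\alpha\sum_{t<K}Z_t\le8S(2+\alpha^{13}K)\le24S$. Summing (17) gives $\sum_tA_t\le13S$. Then (16) gives $\sum_tS_t\le50S$.

**Accuracy of the output.** Let
$$Y_t=S\Big(\frac\lambda\mu(1-\alpha/2)^t+\alpha^{12}\Big).$$
Then $Z_t\le8Y_t$, and $Y_K\le2\alpha^{12}S$ by the choice of $K$. From (9) and (12),
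$$\frac\lambda2\|u_t-x^*\|^2\le Y_t,\qquad\frac\lambda2\|v_t-x^*\|^2\le18Y_t .$$
Since $x_{t+1}=(1-\alpha)x_t+\alpha v_{t+1}$, induction gives $\frac\lambda2\|x_t-x^*\|^2\le36Y_t$. Thus $h(x_K)-h^*\le44Y_K$, which proves (10).

For (11), fix $u\in\operatorname{dom}\psi$. The points $\tilde y_t$ and $m_t$ are convex combinations of $x_t$, $v_t$, $u_{t+1}$ and $x^*$. Together with (15), this shows that $\kappa\|\tilde y_t-x^*\|^2$ and $\kappa\|x_t^*-x^*\|^2$ are $O(q^2Y_t)$. The definition of $h_t$ and (14) then give

$$h_t(u)-h_t(x_t^*)\le G(u)+2\alpha^3D(u,x_t)+O(q^2)\big(\lambda\|u-x^*\|^2+Y_t\big).$$

By (11) at level $j+1$,

$$D(u,x_{t+1})\le\tfrac12D(u,x_t)+C\,G(u)+O(q^3)\big(\lambda\|u-x^*\|^2+Y_t\big).$$

Initially, $D(u,x_0)\le\bar L\|u-x^*\|^2+2\bar LS/\mu$. Since $2^{-K}\bar L/\mu\le\alpha^{12}$, unrolling the recursion gives

$$\varphi(u):=D(u,x_K)-2C\,G(u)\le O(q^3)\big(\lambda\|u-x^*\|^2+\alpha^{12}S\big).$$

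The function $\varphi$ is concave, and $\varphi(x^*)\ge0$. Hence

$$\varphi(u)\le q^4\,\varphi\big(x^*+\alpha^4(u-x^*)\big)\le O(\alpha)\,\lambda\|u-x^*\|^2+O(\alpha^5S).$$

For large $q_0$, the right side is at most $\frac\lambda2\|u-x^*\|^2+\alpha^4S$. This proves (11). ∎

### 4.2 Analysis of the Warm Start

**Proposition 6 (Complexity for regular losses).** Suppose that $\tilde f(0)-\min\tilde f\le\Delta$. With probability at least $1-\delta$, scheme (8) returns a point with $\tilde f(x^{(0)})-\min\tilde f\le\Delta/40$, using $\hat O(n+\Delta+\Gamma)$ vector operations.

*Proof.* Let $F_j=\Theta+\psi+\frac{\lambda_j}2\|\cdot\|^2$, with minimizer $w_j$ and minimum $F_j^*$. Then
$$F_0^*\le F_j^*\le F_{j+1}^*\le F_0^*+\Delta,\qquad\frac{\lambda_j}2\|w_j\|^2\le\Delta .$$

We claim that every call in (8) has size at most $2\Delta$. For $j=J$, this follows from $D(w_J,0)\le\frac{\bar L}2\|w_J\|^2\le\Delta$. If it holds for $j+1$, then Theorem 5 gives

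$$F_j(x^{(j+1)})-F_j^*\le\Delta+2\alpha^4\Delta,$$

$$D(w_j,x^{(j+1)})\le q\big(F_{j+1}(w_j)-F_{j+1}^*\big)+2\alpha^4\Delta\le q^3\Delta+2\alpha^4\Delta .$$

So the claim holds for $j$. By (10), the final error is at most $2\alpha^4\Delta\le\Delta/40$.

Now consider one call in (8). It generates at most $K^i$ sub-problems of level $i$, and their total size is at most $50^i\cdot2\Delta$. By Proposition 4 and Theorem 5, their calls to $\mathrm{Estimate}_i$ cost

$$K\cdot\hat O\big(50^i\Delta+K^i\Gamma\alpha^i\big)=\hat O(\Delta+\Gamma),$$

where we used (5). The last level needs at most $K^J=\hat O(\sqrt Q)$ proximal steps. The table and the exact gradient cost $\hat O(n)$. Summing over the levels and over the $J+1$ calls completes the proof. ∎

### 4.3 Global Complexity Analysis

We return to problem (1), with $\Sigma$, $\bar L$ and $Q$ as in the introduction.

#### 4.3.1 Strongly Convex Case

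**Theorem 7 (Global complexity).** Let the $\phi_i$ be convex and $L_i$-smooth, and let $\psi$ be closed and $\mu$-strongly convex. Suppose that we are given $x_0$, a bound $\Delta_0\ge f(x_0)-f^*$, an accuracy $\varepsilon\in(0,\Delta_0)$, and $\delta\in(0,1)$. Put $T=1+\log(\Delta_0/\varepsilon)$. With probability at least $1-\delta$, one finds $x$ with $f(x)-f^*\le\varepsilon$ in

$$\Big(n+\operatorname{tr}\sqrt{\Sigma/\mu}\Big)\cdot T\cdot e^{O(\sqrt{\log Q\log\log Q})}\log^{O(1)}(nQT/\delta)$$

vector operations. Each $\phi_i'$ is evaluated only $O(T\log(nQ))$ times.

*Proof.* We show how to turn a point with gap at most $\Delta$ into one with gap at most $7\Delta/8$. Repeating this $O(T)$ times, with the failure probability divided accordingly, proves the theorem.

*Normalization.* Rescale the rows and the losses so that $f=\sum_i\phi_i(a_i^\top\cdot)+\psi$, with $1$-smooth losses and $\Sigma=\sum_ia_ia_i^\top$. Translate the current point to $0$. Move linear terms into $\psi$ and drop constants, so that $\phi_i(0)=\phi_i'(0)=\psi(0)=0$.

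Let $M\ge1$ be the smallest integer with $2^M\ge(2M+2)\sqrt{128nQ}$. Then $N=2M+2=O(\log(nQ))$. Replacing $f$ by $f(c\,\cdot)/c^2$ changes neither $\Sigma$ nor $\mu$, so we may assume that $\Delta=8nN^2$.

*The regular problem.* Let $\theta_i$ be given by Lemma 3, and put $\tilde f=\sum_i\theta_i(a_i^\top\cdot)+\psi$. On the ball $\mu\|x\|^2\le16\Delta$, we have $|a_i^\top x|\le2^M$. Strong convexity gives $\psi(x)\ge4\psi(x/4)+\frac{3\mu}8\|x\|^2$. So on this ball,

$$4f(x/4)+\frac{3\mu}8\|x\|^2-\frac\Delta8\le\tilde f(x)\le f(x)+\frac\Delta8.\tag{19}$$

Since $f^*\ge-\Delta$, we have $\tilde f>\Delta$ on the boundary of the ball. As $\tilde f(0)=0$, convexity shows that the ball contains $\{\tilde f\le\Delta\}$. It follows that $\min\tilde f\ge-5\Delta$. The ball also contains the minimizer of $f$, so $\min\tilde f\le f^*+\Delta/8$.

Discard the rows with $\theta_i=0$, multiply the others by $\sqrt N$, and split $\frac\mu4\|x\|^2$ off $\psi$. This puts $\tilde f$ in the form (4), with parameter $\mu/2$ and matrix at most $N\Sigma$. By Proposition 6, we find $\hat x$ with $\tilde f(\hat x)\le f^*+\Delta/4$. Since $\Delta=8nN^2$, the cost is $\hat O(n+\operatorname{tr}\sqrt{\Sigma/\mu})$.

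*Progress.* The point $\hat x$ lies in the ball, so (19) gives $4f(\hat x/4)\le f^*+3\Delta/8$. Therefore

$$f(\hat x/4)-f^*\le-\tfrac34f^*+\tfrac3{32}\Delta\le\tfrac78\Delta .\qquad∎$$

#### 4.3.2 Convex and Nonsmooth Cases

**Corollary 8.** Let $\psi$ be closed and convex. Suppose that we know $\Delta_0\ge f(x_0)-f^*$ and $R\ge\|x_0-x^*\|$. Up to logarithms and a factor $Q^{o(1)}$, where $Q$ refers to the regularized problem below, accuracy $\varepsilon$ is reached with high probability in the following number of vector operations:

1. $n+R\operatorname{tr}\sqrt{\Sigma/\varepsilon}$, if the losses are smooth;
2. $n+\dfrac R\varepsilon\operatorname{tr}\sqrt{\tfrac1n\sum_ia_ia_i^\top}$, if the losses are convex and $1$-Lipschitz and their proximal operators take constant time.

*Proof.* For the first case, add $\frac\varepsilon{2R^2}\|x-x_0\|^2$ to $\psi$, and apply Theorem 7 with accuracy $\varepsilon/2$. For the second, replace each loss by its $(1/\varepsilon)$-smooth Moreau envelope, which lies below it by at most $\varepsilon/2$. Then apply the first case with accuracy $\varepsilon/2$. ∎

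The first case includes the Lasso. The second includes support vector machines and quantile regression.

## 5. Conclusion

For linear models with any smooth convex losses, the factor $\sqrt{n\operatorname{tr}\Sigma}$ in the accelerated rate can be replaced by $\operatorname{tr}\sqrt\Sigma$. The main reason is that Catalyst can be nested while keeping its total Bregman distance under control.

The result is asymptotic. The overhead $Q^{o(1)}$ is large, the bounds do not exploit sparse rows, and we make no claim of practical speed or of optimality. It remains open whether the overhead can be made polylogarithmic, and whether the time $np$ can be replaced by the number of nonzero entries.

## Appendix A. Useful Lemmas

Let $\Lambda=\lceil c_1\log(nQ/\delta)\rceil$, with $c_1$ a large absolute constant. We use four standard facts. Each fails with probability at most $2ne^{-c\Lambda}$, for an absolute constant $c>0$. They are used $(nQ)^{O(1)}$ times, so a union bound covers all uses.

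- **(F1)** A Poisson variable, or a sum of independent Bernoulli variables, with mean $m$ lies in $[m/2-\Lambda,\,2m+\Lambda]$.
- **(F2)** Let $0<\tau\le1$, and let $\Pi$ have $r\ge\Lambda/\tau^2$ rows with independent $N(0,1/r)$ entries. For a fixed $y$, we have $e^{-\tau}\|y\|^2\le\|\Pi y\|^2\le e^{\tau}\|y\|^2$.
- **(F3)** Independent centered vectors with $\|X_i\|\le r$ and $\sum_i\mathbb E\|X_i\|^2\le s^2$ satisfy $\|\sum_iX_i\|\le\Lambda(r+s)$ (Pinelis, 1994).
- **(F4)** Let $H=B^\top B+\lambda I$. Keep each row independently with probability $\pi_i\ge\min\{1,\Lambda b_i^\top H^{-1}b_i\}$. Then $\tilde H=\sum_{\text{kept}}b_ib_i^\top/\pi_i+\lambda I$ satisfies $\frac12H\preceq\tilde H\preceq2H$ (Tropp, 2012).

**Lemma 9 (Sampling rows).** One can build a data structure for $B$ in $\hat O(n)$ vector operations, and change a row in $\hat O(1)$ vector operations. It answers the following query.

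Given a matrix $V$ with $O(\Lambda)$ columns, $\mathrm{Sample}(V)$ returns each index $i$ independently with probability $\pi_i=\min\{1,\|V^\top b_i\|^2\}$. It uses $\hat O(1+\sum_i\pi_i)$ vector operations.

More precisely, over $(nQ)^{O(1)}$ adaptive queries, the answers can be coupled with those of an exact sampler so that, with probability at least $1-\delta/2$, all answers agree and all cost bounds hold.

*Proof.* Place the rows at the leaves of a balanced binary tree of height less than $h=1+\lceil\log_2n\rceil$. Draw $\Pi$ as in (F2), with $\tau=1/h$ and columns $\Pi_i$. Each node $E$ stores $\sum_{i\in E}\Pi_ib_i^\top$. This gives the construction and update costs.

For a query, let $\omega_i=\|V^\top b_i\|^2$ and $\omega_E=\sum_{i\in E}\omega_i$. Call the query *accurate* if, at every node,
$$\hat\omega_E=\Big\|\sum_{i\in E}\Pi_ib_i^\top V\Big\|_F^2$$
is within a factor $e^{1/h}$ of $\omega_E$.

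Set $U_i=2\omega_i$ at the leaves, and $U_E=2e^{2\,\mathrm{height}(E)/h}\hat\omega_E$ elsewhere. Each value is computed on demand, at cost $\hat O(1)$. For an accurate query, $2\omega_E\le U_E\le2e^2\omega_E$, and $U_E$ is at least the sum of the values of its children.

Starting at the root, expand every internal node with $U_E>1$. At a leaf reached in this way, toss a coin with probability $\pi_i$. At an internal node that is reached but not expanded, start a Poisson number of walkers with mean $U_E$. A walker at $E$ moves to a child $E'$ with probability $U_{E'}/U_E$, and otherwise disappears.

The leaves below such a node have $\omega_i\le1/2$, and they receive independent Poisson numbers of walkers with means $2\omega_i$. Keep a leaf that is hit with probability $\omega_i/(1-e^{-2\omega_i})\le1$. Given $\Pi$ and the past, the answer to an accurate query therefore has exactly the required law.

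Every expanded node has $\sum_{i\in E}\pi_i\ge1/(2e^2)$. So only $O(\sum_i\pi_i)$ nodes are expanded at each depth, and (F1) bounds the number of walkers.

Finally, couple the real process with one that uses an exact sampler, until the first inaccurate query. In the exact process, the rows and the queries are independent of $\Pi$. By (F2), applied to each node and column, all of its queries are accurate with the required probability. ∎

From now on we treat the sampler as exact. Let $H_j=B^\top B+\lambda_jI$ and $\tau_{ij}=b_i^\top H_j^{-1}b_i$. Since $B^\top B\preceq\Sigma$,

$$\sum_i\tau_{ij}\le\operatorname{tr}\big(\Sigma(\Sigma+\lambda_jI)^{-1}\big)\le\operatorname{tr}\sqrt{\Sigma/\lambda_j}\le\Gamma\alpha^j.\tag{20}$$

By (5), we also have $1\le q^4\Gamma\alpha^j$ for $j\le J$.

**Lemma 10 (Leverage scores).** For $j\le J$, one can compute in $\hat O(\Gamma\alpha^j)$ vector operations a matrix $V_j$ with $O(\Lambda)$ columns such that $\tau_{ij}\le\|V_j^\top b_i\|^2\le256\,\tau_{ij}$ for all $i$.

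*Proof.* For $l=J,\dots,j$, we build a matrix $\tilde H_l=R_l^\top R_l$ and a symmetric operator $P_l$ with
$$\tfrac12H_l\preceq\tilde H_l\preceq2H_l,\qquad\tfrac12\tilde H_l^{-1}\preceq P_l\preceq2\tilde H_l^{-1}.$$
Here $R_l$ consists of $n_l$ rescaled rows of $B$, stacked on $\sqrt{\lambda_l}\,I$. We start with $n_J=0$ and $P_J=I/\lambda_J$.

Given these, set $V_l=4P_lR_l^\top\Pi^\top$, with a fresh $\Pi$ from (F2) and $\tau=\log2$. Since $b_i^\top P_l\tilde H_lP_lb_i\in[\tau_{il}/8,\,8\tau_{il}]$, the matrix $V_l$ has the stated accuracy.

Next, $\tau_{i,l-1}\le q^2\tau_{il}$. So $\mathrm{Sample}(q\sqrt\Lambda\,V_l)$ and (F4) give $\tilde H_{l-1}$, with $n_{l-1}=\hat O(\Gamma\alpha^{l-1})$ by (20).

The eigenvalues of $P_l\tilde H_{l-1}$ lie in $[1/(8q^2),8]$. Chebyshev iteration provides a polynomial $w$ of degree $O(q)$ with $t\,w(t)\in[\frac12,2]$ on this interval. Set $P_{l-1}=w(P_l\tilde H_{l-1})P_l$.

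The cost $c_l$ of applying $P_l$ satisfies $c_J=1$ and $c_{l-1}\le O(q)(1+n_{l-1}+c_l)$. Hence $c_l=\hat O(\Gamma\alpha^l)$, and the total cost follows. ∎

## Appendix B. Proofs of Auxiliary Results

### B.1 Proof of Lemma 3

**Smoothing one hinge.** For $a\ge1$ and $0<\sigma\le a$, put $b=a+(\sigma-2)_+\le2a$ and

$$\ell(s)=\max\{1,2/\sigma\}+\operatorname{dist}(s,[a,b]).$$

Then $\int_{\mathbb R}\ell^{-2}=\sigma$. Define $r$ by $r(0)=0$ and $r'(s)=\int_{-\infty}^s\ell^{-2}$. Explicitly, $r'=1/\ell$ to the left of $a$, $r'=\sigma-1/\ell$ to the right of $b$, and $r'$ is affine in between. Integrating, we get for $|s|\le2^M$

$$\sigma(s-2a)_+-N\log2\le r(s)\le\sigma(s-a)_++N\log2,\tag{21}$$

since $2\log(1+2^M)\le N\log2$.

**Approximating $\phi$ by hinges.** Set $\sigma_0=\phi'(1)$, and $\sigma_m=\phi'(2^m)-\phi'(2^{m-1})$ for $1\le m\le M$. Smoothness gives $0\le\sigma_m\le2^m$.

For $0\le s\le2^M$, we have $\sum_{2^m\le s}\sigma_m\le\phi'(s)$. If also $s\ge2$, then $\sum_{2^{m+1}\le s}\sigma_m\ge\phi'(s/4)$. Integrating gives

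$$\sum_m\sigma_m(s-2^m)_+\le\phi(s),\qquad\sum_m\sigma_m(s-2^{m+1})_+\ge4\phi(s/4)-1 .$$

Let $\theta$ be the sum of the functions $r$ for the pairs $(a,\sigma)=(2^m,\sigma_m)$ with $\sigma_m>0$, together with the mirror construction for $s\le0$. There are at most $N$ terms. Since $1+N^2\log2\le N^2$, inequality (21) gives the stated bounds.

**Regularity.** If the sum is not empty, then $\theta''=\bar\ell^{-2}$, where $\bar\ell=(\sum_m\ell_m^{-2})^{-1/2}\ge N^{-1/2}$. Almost everywhere, $|\bar\ell'|\le\sum_m(\bar\ell/\ell_m)^3\le1$. Hence $\theta(\cdot/\sqrt N)$ is regular, with the function $\sqrt N\,\bar\ell(\cdot/\sqrt N)$. ∎

### B.2 Proof of Proposition 4

To build the table at a point $x$, set $s_i=a_i^\top x$ and use Lemma 9.

For the procedure, let $v=x-\bar x$. If $v=0$, return $0$. Otherwise write
$$m(\sigma)=\sum_i\min\{1,\sigma^2(b_i^\top v)^2\},$$
using the table as it is at the start of the call.

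**Step 1: choosing a scale.** Start from $\sigma^2=\max\{1,1/(\bar L\|v\|^2)\}$. Double $\sigma$ until either $\sigma^2\mu\|v\|^2\ge1$, or $\mathrm{Sample}(\sigma v)$ returns at least $\Lambda+2$ indices. This takes $O(\log Q)$ trials.

In the second case, (F1) gives $1\le m(\sigma)\le\sigma^2m(1)$. The first trial has $m(\sigma)\le\max\{1,k\}$, and $m(2\sigma)\le4m(\sigma)$ always holds. Using (F1) again, the final scale satisfies

$$\sigma^{-2}\le\min\{1,k\},\qquad m(\sigma)\le k+O(\Lambda).\tag{22}$$

**Step 2: the rows that moved.** The set $I=\{i:|b_i^\top v|\ge\alpha\}$ has at most $q^2k$ elements. It is contained in $\mathrm{Sample}(qv)$, so we find it at cost $\hat O(1+k)$.

Set $s_i=a_i^\top x$ for $i\in I$. The table is now $(j+1)$-accurate at $x$. From here on, $B$ refers to the new table.

**Step 3: the other rows.** Let $H=H_{j+1}$ and $\tau_i=b_i^\top H^{-1}b_i$, and compute $V_{j+1}$ by Lemma 10. Put $\nu=216\Lambda q^{14}$. Sample the rows with probabilities

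$$\pi_i=\min\big\{1,\ \nu^2\big(\sigma^2(b_i^\top v)^2+\|V_{j+1}^\top b_i\|^2\big)\big\},$$

and let $\chi_i$ be the indicators. With $d_i=\theta_i'(a_i^\top x)-\theta_i'(a_i^\top\bar x)$, return

$$g=\sum_{i\in I}d_ia_i+\sum_{i\notin I}\frac{\chi_i}{\pi_i}d_ia_i,$$

where zero rows are ignored. By (20) and (22), the whole procedure costs $\hat O(k+\Gamma\alpha^j)$.

**The error.** For $i\notin I$, write $d_ia_i=c_ib_i$. Both $a_i^\top x$ and $a_i^\top\bar x$ lie within $\ell_i(s_i)/2$ of $s_i$, and on that interval $\theta_i''\le4/\ell_i(s_i)^2$. Hence $|c_i|\le4|b_i^\top v|$ and $\sum_{i\notin I}c_i^2\le16k$.

The error is $e=\sum(\chi_i/\pi_i-1)c_ib_i$, summed over the $i\notin I$ with $\pi_i<1$. For these indices,

$$\frac{|c_i|\sqrt{\tau_i}}{\pi_i}\le\frac2{\nu^2\sigma},\qquad\frac{\tau_i}{\pi_i}\le\frac1{\nu^2},\qquad\frac{c_i^2}{\pi_i}\le\frac{16}{\nu^2}.$$

For every row $l$, we also have $|b_l^\top H^{-1}b_i|\le\sqrt{\tau_i}$ and $\sum_i(b_l^\top H^{-1}b_i)^2\le1$.

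Set $w=H^{-1}e$, $\zeta=Bw$ and $\eta=6\Lambda/\nu=\alpha^{14}/36$. Apply (F3) to each coordinate of $\zeta$ and to $H^{-1/2}e$. With (22), this gives

$$\|\zeta\|_\infty\le\eta,\qquad\|\zeta\|^2+\lambda_{j+1}\|w\|^2=e^\top H^{-1}e\le\eta^2k .$$

Since $e=B^\top\zeta+\lambda_{j+1}w$,

$$\langle e,u-u'\rangle=\langle\zeta,B(u-x)\rangle-\langle\zeta,B(u'-x)\rangle+\lambda_{j+1}\langle w,u-u'\rangle .$$

For every real $t$, we have $|\zeta_it|\le\eta\min\{|t|,t^2\}+\zeta_i^2/\eta$. By (2) and the accuracy of the table at $x$, it follows that
$$|\langle\zeta,B(u-x)\rangle|\le18\eta D(u,x)+\|\zeta\|^2/\eta ,$$
and likewise for $u'$. Finally, $|\langle w,u-u'\rangle|\le\eta\|u-u'\|^2+\|w\|^2/\eta$. Adding these bounds proves (6). ∎

## References

D. Adil, R. Kyng, R. Peng and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.

N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli and A. Sidford. Leverage score sampling for faster accelerated regression and ERM. *ALT*, 2020.

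Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *STOC*, 2017.

J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song and D. Wang. Bipartite matching in nearly-linear time on moderately dense graphs. *FOCS*, 2020.

J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*, 2021.

Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. RECAPP: crafting a more efficient Catalyst for convex optimization. *ICML*, 2022.

Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*, 2024.

M. Dereziński and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. Preprint, 2025.

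R. Frostig, R. Ge, S. Kakade and A. Sidford. Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*, 2015.

A. Jambulapati, J. R. Lee, Y. P. Liu and A. Sidford. Sparsifying generalized linear models. *STOC*, 2024.

M. Kapralov, Y. T. Lee, C. Musco, C. Musco and A. Sidford. Single pass spectral sparsification in dynamic streams. *FOCS*, 2014.

H. Lin, J. Mairal and Z. Harchaoui. Catalyst acceleration for first-order convex optimization: from theory to practice. *JMLR*, 18, 2018.

Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

U. Marteau-Ferey, F. Bach and A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. *NeurIPS*, 2019.

Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

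I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40, 2011.

D. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM Journal on Matrix Analysis and Applications*, 35, 2014.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.
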